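# Learning Thresholds with Few Latent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lin, Zheng, Feng, Teng and Deng showed that learning an $\varepsilon$-optimal threshold from censored feedback takes $\tilde\Theta(1/\varepsilon^3)$ queries in the worst case when the unknown reward function is right-Lipschitz. We determine how far this bound can be improved, one value distribution at a time. Let $L$ be the Lipschitz constant, and let $K$ be the expected number of distinct values among $1/\varepsilon$ draws from the distribution $F$. For every $F$ on $[1/2,1]$ with no atom heavier than $1/2$, we prove that $\Omega(LK/\varepsilon^2)$ queries are necessary, even if $F$ is known up to total variation distance $O(\varepsilon)$. One algorithm, which knows nothing about $F$, matches this bound up to a logarithm. We then show that the improvement is fragile. With $k$ values and observation noise of size $\sigma$, the complexity is $\tilde\Theta(L\varepsilon^{-3}\min\{1,k\varepsilon+k^2\sigma^2\})$. Finally, we obtain a tight $\tilde\Theta(\min\{\sqrt{kLT},L^{1/3}T^{2/3},T\})$ regret bound against an adaptive adversary that uses $k$ unknown reward curves.

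## 1 Introduction

A threshold is often applied to a population in which the same kinds of agents appear again and again:

- In an advertising auction, impressions fall into segments that the bidder can see and the seller cannot. Each segment has its own value and its own response to the reserve price.
- In crowdsourcing, a few regular workers complete most of the tasks, and a long tail of occasional workers completes the rest.
- In hiring, applicants share a limited number of backgrounds.

Zhang et al. [15] model these problems by a latent value $v\sim F$ and an unknown reward $g(\gamma,v)$, which is collected only if the threshold $\gamma$ is at most $v$. Their $\Omega(1/\varepsilon^3)$ lower bound uses one family of continuous distributions. It does not say which populations are hard.

It is not obvious that repeated values help. The learner never sees who answered a query, and every value comes with its own unknown reward curve. These curves can cross, merge and jump, so the feedback can have a different law at every threshold.

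### 1.1 Our Model and Contribution

**An informal version of the model.** We use the model of [15] with $L$-right-Lipschitz rewards. Instead of taking the worst case over all distributions, we fix $F$ and ask for the query complexity at or near $F$. The answer is governed by an *effective number of values* $K_F(\varepsilon)$, which lies between $1$ and $1/\varepsilon$.

**Our contributions.** Our first result is a lower bound for each distribution. Near any admissible $F$ (Section 2), a learner needs $\Omega(LK_F(\varepsilon)\varepsilon^{-2}\log(1/\delta))$ queries. For atomless distributions, and for suitable $k$-point distributions, this holds even when $F$ is known exactly.

Our second result is a matching algorithm. Hence the upper bound of [15] can be multiplied by $\varepsilon K_F(\varepsilon)$ and, up to a logarithm, by nothing smaller. This factor tends to zero exactly when $F$ is purely atomic. Every exponent between $2$ and $3$ occurs.

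Our third result is an example in which $k$ values amplify observation noise by a factor of $k$. Noise of size $1/k$ already restores the $L/\varepsilon^3$ rate. The same algorithm matches this lower bound as well.

Lastly, we treat the adversarial online problem. Table 1 summarizes the results.

**Table 1.** The notation $\tilde O$ hides polylogarithmic factors, and $k\ge3$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Worst case [15] | $\Omega(\varepsilon^{-3}+\varepsilon^{-2}\log\frac1\delta)$ | $O(L\varepsilon^{-3}\log\frac L{\varepsilon\delta})$ |
| Near an admissible $F$ (Theorems 3.1, 4.1) | $\Omega(LK_F(\varepsilon)\varepsilon^{-2}\log\frac1\delta)$ | $O(LK_F(\varepsilon)\varepsilon^{-2}\log\frac L{\varepsilon\delta})$ |
| $k$ values, noise $\sigma$ (Theorem 4.2) | $\Omega(L\varepsilon^{-3}\min\{1,k\varepsilon+k^2\sigma^2\})$ | the same, with $\tilde O$ |
| Regret, $k$ curves (Theorem 5.1) | $\Omega(\min\{\sqrt{kLT},L^{1/3}T^{2/3},T\})$ | the same, with $\tilde O$ |

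The characterization concerns the right-Lipschitz class of [15]. Our upper bounds also cover two-sided Lipschitz rewards, but we do not claim that they are tight for each distribution in that subclass.

### 1.2 Related Works

After [15], the closest work is on posted pricing, which is the case of the known reward $g(\gamma,v)=\gamma$. Kleinberg and Leighton [9] proved the $T^{2/3}$ regret rate. For $k$ unknown valuations, Cesa-Bianchi, Cesari and Perchet [4] proved an $\Omega(\sqrt{kT})$ lower bound. They matched it up to logarithms and an instance-dependent additive term, and they treated a two-valuation adversarial case. Bacchiocchi, Castiglioni, Marchesi and Gatti [1] removed the additive term. In their more general model, the reward is a known linear function times a random variable whose law is piecewise constant in the action.

The algorithms in [1, 4] search for finitely many jumps of a demand curve. Our reward curves are unknown and have no such finite description. Duetting, Guruganesh, Schneider and Wang [6] study a single unknown one-sided Lipschitz function observed exactly, which corresponds to one latent value.

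Instance-dependent bounds for Lipschitz bandits [10, 12, 13] improve on the worst case when few actions are nearly optimal. Our improvement comes from the law of the feedback, and it holds even when the expected reward is constant.

Several ingredients are borrowed. Our first construction repeats the equal-revenue instance of [4, 9], and for $L=1$ the worst-case $k/\varepsilon^2$ lower bound is essentially that of [4]. What is new there is the bound for each distribution, the case of a known distribution, and the product with $L$. We use the change-of-measure argument in the form given by [8]. The number of distinct values in a sample is a classical occupancy statistic [7]. The squared-cosine profile in Section 4.2 is the known minimizer of Fisher information on an interval [2]. The online proof follows the information-theoretic analysis of Thompson sampling [14] and its transfer to adversaries by minimax duality [3].

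## 2 Model

An *instance* consists of a distribution $F$ on $[0,1]$ and a measurable reward function $g:[0,1]^2\to[0,1]$. A query at $\gamma$ draws a fresh $v\sim F$ and reveals only
$$b(\gamma,v)=g(\gamma,v)\mathbf 1_{v\ge\gamma}.$$
Write $U(\gamma)=\mathbb E\,b(\gamma,v)$ and $U^*=\sup_\gamma U(\gamma)$.

Fix a known constant $L\ge1$. A function $f$ is *$L$-right-Lipschitz* if $f(x)-Lx$ is nonincreasing. The class $\mathcal G_L$ consists of all $g$ such that $g(\cdot,v)$ is $L$-right-Lipschitz on $[0,v]$ for every $v$. Censoring only adds a downward jump, so $b(\cdot,v)$ is then $L$-right-Lipschitz on $[0,1]$.

**Definition 2.1 (query complexity [15]).** An *$(\varepsilon,\delta)$-estimator* for a class $\mathcal C$ of distributions makes adaptive queries and outputs $\hat\gamma$. For all $F\in\mathcal C$ and $g\in\mathcal G_L$, it must satisfy $U(\hat\gamma)\ge U^*-\varepsilon$ with probability at least $1-\delta$. The smallest query budget of such an estimator is $\mathrm{QC}_{\mathcal C}(\varepsilon,\delta)$.

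Our lower bounds also apply to the expected number of queries of an estimator that stops at a random time.

**Definition 2.2 (effective number of values).** For $\tau\in(0,1]$, let
$$K_F(\tau)=\min_{S\text{ finite}}\Big(|S|+\frac{F([0,1]\setminus S)}{\tau}\Big).$$

The minimum is attained by the set of atoms of mass greater than $\tau$. We write $\lambda_F(\tau)$ for the mass outside that set. If $F$ has atoms of masses $p_i$ and nonatomic mass $p_0$, then
$$K_F(\tau)=\frac{p_0}{\tau}+\sum_{i\ge1}\min\Big\{1,\frac{p_i}\tau\Big\}.$$
Thus $K_F(1/n)$ is within a factor $e/(e-1)$ of the expected number of distinct values in $n$ draws. Also, $\tau K_F(\tau)\to p_0$ as $\tau\to0$.

**Fact 2.1.**

1. We have $1\le K_F(\tau)\le 1/\tau$, and $K_F(\tau)\le k$ if $F$ has $k$ values.
2. $K_F(\tau)$ is nonincreasing in $\tau$, and $\tau K_F(\tau)$ is nondecreasing.
3. $|K_F(\tau)-K_{F'}(\tau)|\le d_{\rm TV}(F,F')/\tau$.
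4. For disjoint sets $A_i$, we have $\sum_i\min\{\tau,F(A_i)\}\le\tau K_F(\tau)$.

The first three items follow directly from the definition. For the last, at most $|S|$ of the sets meet $S$, and the others have total mass at most $F([0,1]\setminus S)$.

**Definition 2.3 (admissible distribution).** $F$ is *admissible* if it is supported on $[1/2,1]$ and has no atom of mass greater than $1/2$. Its *neighborhood* is
$$\mathcal N(F)=\{F':d_{\rm TV}(F,F')\le50\varepsilon\}.$$

A lower bound needs some condition of this kind. A point mass gives deterministic feedback, and values near zero censor almost every threshold. Remark 3.1 relaxes the support condition. The upper bounds need neither condition.

## 3 Lower Bound for Each Value Distribution

**Theorem 3.1.** Let $F$ be admissible, $\varepsilon\le1/500$ and $\delta\le1/8$, and put $\theta=50\varepsilon$. There is a universal constant $c>0$ such that

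$$\text{(a)}\qquad \mathrm{QC}_{\mathcal N(F)}(\varepsilon,\delta)\ge c\,\frac{L\,K_F(\varepsilon)}{\varepsilon^2}\log\frac1\delta,$$

$$\text{(b)}\qquad \mathrm{QC}_{\{F\}}(\varepsilon,\delta)\ge c\,\frac{L\,\lfloor\lambda_F(\theta)/\theta\rfloor}{\varepsilon^2}\log\frac1\delta.$$

**High-level ideas.** We cut the population into blocks of mass at least $\theta$. The reward function makes the blocks act like buyers in an equal-revenue pricing problem, with one peak per block. Since a right-Lipschitz reward may jump down, the same population can replay this problem about $2L$ times. An alternative instance lets mass about $\theta$ keep paying until one further peak, in one replay only. The learner must therefore test nearly every peak of every replay.

We use the following standard lemma, proved in Appendix A.

**Lemma 3.1.** Let $I_0,I_1,\dots,I_n$ be instances with $n\ge2$, and let $Q_1,\dots,Q_n$ be disjoint sets of thresholds. Suppose that for each $i\ge1$:

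- outside $Q_i$, the feedback laws of $I_0$ and $I_i$ agree;
- on $Q_i$, their divergence $\mathrm{KL}(I_0\|I_i)$ is at most $\rho$;
- every $\varepsilon$-optimal threshold of $I_i$ lies in $Q_i$.

Then an algorithm that succeeds with probability at least $1-\delta$ on each of $I_1,\dots,I_n$ makes at least $\frac{n-1}{2\rho}\ln\frac1{4\delta}$ queries in expectation on $I_0$.

*Proof of Theorem 3.1.*

**Blocks.** Each atom of mass greater than $\theta$ is a *heavy block*. Scan the remaining mass from left to right, and close a *light block* as soon as its mass reaches $\theta$. Light blocks have mass in $[\theta,2\theta]$, and less than $\theta$ is left over. If there are $m'$ light blocks, then $\lambda_F(\theta)<(2m'+1)\theta$.

Let $m$ be the number of blocks that we use.

- For (a), use all blocks. Then $m\ge1$ and $K_F(\varepsilon)\le50K_F(\theta)\le150m$.
- For (b), use only the light blocks. Then $\lfloor\lambda_F(\theta)/\theta\rfloor\le2m$, and we may assume $m\ge1$.

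In both cases it suffices to prove a bound of order $Lm\varepsilon^{-2}\log(1/\delta)$.

Put $r=\lceil m/10\rceil$. Let $B_2,\dots,B_r$ be the $r-1$ lightest of the $m$ blocks, and let $B_1$ be any other one. The former have total mass at most $0.1$, and $F(B_1)\le0.5$. So mass at least $0.4$ remains. Scanning it from left to right gives a set $A$, disjoint from all the $B_i$, with $F(A)\in[0.1,0.6]$.

For $0\le i\le r$, define
$$s_i=F(A\cup B_{i+1}\cup\dots\cup B_r),\qquad w_i=\frac1{40s_i}.$$
Then $1/40\le w_0<\dots<w_r\le1/4$, and $s_i\in[0.1,0.7]$ for $i\ge1$.

**The base instance.** For $\ell=1,\dots,\lfloor2L\rfloor$, define a period and a price on it by
$$P_\ell=\Big(\frac{\ell-1}{4L},\frac{\ell}{4L}\Big],\qquad p(\gamma)=L\gamma-\frac{\ell-1}4\quad(\gamma\in P_\ell).$$
Set $p=0$ outside the periods. All periods lie in $[0,1/2]$, so no value is censored there.

Assign each value a cutoff: $w(v)=w_{i-1}$ on $B_i$, $w(v)=w_r$ on $A$, and $w(v)=0$ elsewhere. Let
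$$g_0(\gamma,v)=p(\gamma)\mathbf 1_{p(\gamma)\le w(v)}.$$
In each period, this function starts from zero, rises with slope $L$ up to the cutoff, and then drops to zero. Hence $g_0\in\mathcal G_L$. This remains true if the cutoffs vary between periods.

If $p(\gamma)\in(w_{i-1},w_i]$, where $w_{-1}=0$, the feedback is $p(\gamma)$ times a Bernoulli variable of mean $s_i$. At all other thresholds it is zero. Therefore $U\le1/40$ everywhere.

**The alternatives.** Fix a period $\ell$ and an index $1\le i\le r$. We first choose a set $D$ of values.

- If $B_i$ is light, keep $F$ and let $D=B_i$.
- If $B_i$ is a heavy atom, move mass $\theta$ from it to a point $v'\in[1/2,1]$ that is not an atom of $F$. Give $v'$ the cutoff $w_{i-1}$, and let $D=\{v'\}$.

The resulting distribution lies in $\mathcal N(F)$, and in case (b) it equals $F$. So far, no feedback law has changed.

Now raise the cutoff of $D$ from $w_{i-1}$ to $w_i$, in period $\ell$ only. The feedback law changes only on
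$$Q_{\ell,i}=\{\gamma\in P_\ell:\ w_{i-1}<p(\gamma)\le w_i\}.$$
There the Bernoulli mean becomes $s_i+\theta'\le0.9$, for some $\theta'\in[\theta,2\theta]$. The divergence is at most
$$\frac{\theta'^2}{(s_i+\theta')(1-s_i-\theta')}\le45\theta^2.$$
At the right endpoint of $Q_{\ell,i}$, the utility is at least
$$\frac1{40}+\frac\theta{40}>\frac1{40}+\varepsilon.$$
So all $\varepsilon$-optimal thresholds lie in $Q_{\ell,i}$.

These sets are disjoint, and there are $\lfloor2L\rfloor r\ge\max\{2,Lm/10\}$ of them. Lemma 3.1 completes the proof. ∎

**Corollary 3.1.** For $k\ge3$, $\varepsilon\le1/500$ and $\delta\le1/8$, some distribution $F$ with at most $k$ values satisfies
$$\mathrm{QC}_{\{F\}}(\varepsilon,\delta)=\Omega\Big(\frac{L\min\{k,1/\varepsilon\}}{\varepsilon^2}\log\frac1\delta\Big).$$

*Proof.* Place $\min\{k-2,\lfloor1/(2\theta)\rfloor\}$ atoms of mass $\theta$ in $[1/2,1]$. Split the remaining mass equally between two further points of that interval, and apply part (b). ∎

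**Remark 3.1 (other supports).** The support condition serves only to prevent censoring. Let $0<a\le1/2$ and $q=F([a,1])>0$, and suppose that the conditional law on $[a,1]$ has no atom heavier than $1/2$. Apply the construction to that law, shrink thresholds and rewards by the factor $2a$, and give reward zero to values below $a$. Utilities scale by $2aq$, and divergences do not increase. So the bounds for the conditional law at accuracy $\varepsilon/(2aq)$ transfer to $F$. In particular, every known atomless $F$ on $[0,1]$ requires $\Omega_F(L\varepsilon^{-3}\log(1/\delta))$ queries for small $\varepsilon$.

**Remark 3.2 (part (a) needs the neighborhood).** Suppose that $F$ is known to be uniform on $k$ points. Then every probability $\Pr[b(\gamma,v)>t]$ is a multiple of $1/k$. By the DKW inequality (Appendix A), $\tilde O(k^2)$ queries determine $U(\gamma)$ exactly. A grid search then costs $\tilde O(Lk^2/\varepsilon)$, which beats the bound in (a) when $\varepsilon\ll1/k$.

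**Remark 3.3 (monotone rewards).** The other learnable case in [15] has a reward that increases in $\gamma$ and a Lipschitz CDF. There the exponent $3$ cannot be improved for any distribution, even a known one. Writing $F$ also for the CDF, take
$$g(\gamma,v)=\mathbf 1\{F(v)\le F(\gamma)+\tfrac12+\beta(F(\gamma))\}.$$
Here $\beta$ is either zero or one of $\lfloor1/(16\varepsilon)\rfloor$ disjoint tents in $[0,1/4]$, each of slope $1$ and height $2\varepsilon$. This reward is nondecreasing in $\gamma$. The feedback is Bernoulli with mean $\min\{\frac12+\beta(F(\gamma)),1-F(\gamma)\}$, so Lemma 3.1 gives $\Omega(\varepsilon^{-3}\log(1/\delta))$.

## 4 Tight Query Complexity

### 4.1 Exact rewards

**Theorem 4.1.** Let $\varepsilon,\delta\le1/2$. There is an $(\varepsilon,\delta)$-estimator for the class of all distributions that, on every instance $(F,g)$ with $g\in\mathcal G_L$, makes
$$O\Big(\frac{L\,K_F(\varepsilon)}{\varepsilon^2}\log\frac L{\varepsilon\delta}\Big)$$
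queries in expectation. With probability at least $1-\delta$, it both obeys this bound and is correct.

**High-level ideas.** The variable $b(x,v)-Lx$ decreases with $x$. So an upper confidence band for its *whole survival function* stays valid at every larger threshold. We sweep from left to right and keep the pointwise minimum of all bands. A threshold is discarded at a late, expensive stage only if its new band lowers this minimum appreciably. That can happen repeatedly only if the survival function keeps dropping. At any fixed level, each latent value causes at most one drop.

**Setup.** We describe the algorithm for any random $L$-right-Lipschitz function $f:[0,1]\to[0,1]$, drawn afresh at each query. In this subsection, $f=b(\cdot,v)$. For $z\in[-L,1]$, put
$$W_x(z)=\Pr[f(x)-Lx>z],\qquad R_x=[-Lx,\,1-Lx].$$
Then $W_x(z)$ is nonincreasing in $x$, and
$$U(x)=\mathbb Ef(x)=\int_{R_x}W_x(z)\,dz.$$

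The main subroutine takes a target $u$ and an accuracy $\alpha=2^{-J}$. For $1\le j\le J$, set
$$\tau_j=2^{-j},\qquad \eta_j=\frac{\alpha}{(J+1-j)^2},$$
so that $\sum_j\eta_j\le2\alpha$. The confidence parameter $\Lambda\ge1$ is chosen below.

> **Sweep$(u,\alpha)$.** Set $H\equiv1$ on $[-L,1]$. Visit the multiples $x$ of $\alpha/L$ in $[0,1]$ in increasing order. At $x$, perform stages $j=1,\dots,J$:
>
> 1. Make $\lceil2\Lambda/\tau_j^2\rceil$ new queries at $x$. Let $\hat W$ be the resulting empirical version of $W_x$.
> 2. Replace $H$ by $\min\{H,\hat W+\tau_j/2\}$.
> 3. If $\int_{R_x}H<u-(\eta_1+\dots+\eta_j)$, *discard* $x$ and move to the next point.
>
> Return the first point that passes all $J$ stages. If there is no such point, return "none".

Call a run *clean* if $\|\hat W-W_x\|_\infty\le\tau_j/2$ at every stage. By the DKW inequality, each stage violates this with probability at most $2e^{-\Lambda}$. On a clean run, $H\ge W_x$ throughout the visit to $x$, and $H\le W_x+\tau_j$ after stage $j$.

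**Lemma 4.1.** On a clean run, a returned point $x$ satisfies $U(x)\ge u-3\alpha$. The answer "none" implies $U^*\le u+\alpha$.

*Proof.* A returned point has $U(x)\ge\int_{R_x}H-\alpha\ge u-3\alpha$. A discarded point has $U(x)\le\int_{R_x}H<u$. Finally, rounding a threshold down to the grid loses at most $\alpha$ in utility. ∎

**Lemma 4.2.** Fix $j\ge2$ and put $\tau=\tau_{j-1}$. Let $x_1<\dots<x_m$ be the points discarded at stage $j$ of a clean sweep. Then
$$m\eta_j\le2L\tau+\int_{-L}^1\sum_{i=2}^m\min\{\tau,\,W_{x_{i-1}}(z)-W_{x_i}(z)\}\,dz.\tag{1}$$

*Proof.* Let $e_i^-$ and $e_i^+$ denote the function $H-W_{x_i}$ just before and just after the stage-$j$ update at $x_i$. Then $0\le e_i^+\le e_i^-\le\tau$. The point $x_i$ passed test $j-1$ and failed test $j$, so
$$\int_{-L}^1(e_i^--e_i^+)\,dz\ge\eta_j.$$
Since $H$ never increases,
$$e_i^--e_{i-1}^+\le\min\{\tau,\,W_{x_{i-1}}-W_{x_i}\}.$$
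Now integrate the identity
$$\sum_{i=1}^m(e_i^--e_i^+)=e_1^--e_m^++\sum_{i=2}^m(e_i^--e_{i-1}^+)$$
over $[-L,1]$, whose length is at most $2L$. ∎

*Proof of Theorem 4.1.*

**Cost of a clean sweep.** For fixed $z$, the sets
$$\{v:\ b(x_{i-1},v)-Lx_{i-1}>z\ge b(x_i,v)-Lx_i\},\qquad i=2,\dots,m,$$
are disjoint. Their masses are the differences appearing in (1). By Fact 2.1,
$$m\eta_j\le2L\tau+2L\tau K_F(\tau)\le4L\tau K_F(\alpha).$$

A point discarded at stage $j$ uses $O(\Lambda/\tau_j^2)$ queries in all. Write $h=J-j$, so that $\tau_j=2^h\alpha$. The points discarded at stage $j\ge2$ together cost
$$O\Big(\frac{\Lambda LK_F(\alpha)}{\tau_j\eta_j}\Big)=O\Big(\frac{\Lambda LK_F(\alpha)}{\alpha^2}\,(h+1)^22^{-h}\Big).$$
Points discarded at stage $1$ cost $O(\Lambda L/\alpha)$, and a returned point costs $O(\Lambda/\alpha^2)$. Summing over $h$, a clean sweep costs $O(\Lambda LK_F(\alpha)/\alpha^2)$.

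**Searching for the target.** We maintain an interval $[a,a+w]$ containing $U^*$ and a threshold $\hat\gamma$ with $U(\hat\gamma)\ge a$. Initially $a=0$, $w=1$ and $\hat\gamma=0$. While $w>\varepsilon$, do the following:

1. Call Sweep$(a+w/2,\alpha)$, where $\alpha$ is the power of two in $(w/24,w/12]$.
2. If it returns $x$, set $\hat\gamma=x$ and increase $a$ by $w/4$.
3. In either case, replace $w$ by $3w/4$.

On a clean run, Lemma 4.1 preserves both invariants, so the final $\hat\gamma$ is $\varepsilon$-optimal. Every call has $\alpha>\varepsilon/24$, and hence $K_F(\alpha)\le24K_F(\varepsilon)$. Since $w$ shrinks geometrically, a clean run costs $O(\Lambda LK_F(\varepsilon)/\varepsilon^2)$.

**Choice of $\Lambda$.** Every run has $O((L/\varepsilon)\log(1/\varepsilon))$ stages. So some $\Lambda=O(\log(L/(\varepsilon\delta)))$ makes the run clean with probability at least $1-\varepsilon\delta$. No run uses more than $O(\Lambda L/\varepsilon^3)$ queries, which gives the bound in expectation. ∎

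By Fact 2.1, $K_{F'}(\varepsilon)\le51K_F(\varepsilon)$ for all $F'\in\mathcal N(F)$. Stopping the algorithm at the corresponding budget and combining with Theorem 3.1 gives the characterization.

**Corollary 4.1.** For every admissible $F$, $\varepsilon\le1/500$ and $\delta\le1/8$,
$$\mathrm{QC}_{\mathcal N(F)}(\varepsilon,\delta)=\tilde\Theta\Big(\frac{L\,K_F(\varepsilon)}{\varepsilon^2}\Big).$$
For $\delta\le\varepsilon/L$, it equals $\Theta(LK_F(\varepsilon)\varepsilon^{-2}\log(1/\delta))$, with universal constants.

**Example 4.1 (a long tail).** Let $F$ be admissible and purely atomic, with $i$-th largest mass of order $i^{-a}$, where $a>1$. Both $K_F(\varepsilon)$ and $\lambda_F(\theta)/\theta$ have order $\varepsilon^{-1/a}$. The query complexity is therefore $\tilde\Theta(L\varepsilon^{-2-1/a})$, whether or not $F$ is known.

### 4.2 Noisy rewards

The algorithm uses exact reward values, so we next ask how much precision is necessary. Suppose that a query reveals $b(\gamma,v)+\xi$. The noise $\xi$ is drawn independently from a fixed, unknown, mean-zero law on $[-\sigma,\sigma]$. Let $\mathrm{QC}_{k,\sigma}$ be the query complexity over all such laws and all distributions with at most $k$ values.

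**Theorem 4.2.** For $k\ge3$, $\sigma\in[0,1]$, $\varepsilon\le1/500$ and $\delta\le1/8$,
$$\mathrm{QC}_{k,\sigma}(\varepsilon,\delta)=\tilde\Theta\Big(\frac L{\varepsilon^3}\min\{1,\ k\varepsilon+k^2\sigma^2\}\Big).$$
The lower bound holds even when $F$ and the noise law are known.

**High-level ideas.** With one value, noise costs about $L\sigma^2/\varepsilon^3$ queries. With $k$ values, we space the reward curves $\sigma$ apart and let the noise fill the gaps. The observation then has a smooth density of width about $k\sigma$, in which individual curves cannot be seen. A small shift is as hard to detect as under noise of size $k\sigma$.

*Proof of the lower bound.* Corollary 3.1, with $\xi=0$, gives the term $\min\{1,k\varepsilon\}$. It remains to obtain $\min\{1,k^2\sigma^2\}$ for $\sigma>0$.

Let $r=\lfloor k/2\rfloor$ and $s=\min\{\sigma,1/(2r)\}$. Then $(r+1)s\ge\frac12\min\{1,k\sigma\}$. Give the noise the density
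$$\phi(y)=\frac1s\cos^2\frac{\pi y}{2s}\qquad(|y|\le s).$$
For $0\le i\le r+1$, put
$$a_i=\sqrt{\frac2{r+1}}\,\sin\frac{\pi i}{r+1}.$$
Then $a_0=a_{r+1}=0$ and $\sum_ia_i^2=1$.

Take $2r$ values in $[1/2,1]$, labelled $(i,e)$ with $1\le i\le r$ and $e\in\{0,1\}$. The value $(i,e)$ has probability $a_i^2/2$ and reward $is+e\beta(\gamma)$.

In the base instance, $\beta=0$. In each alternative, $\beta$ is a tent of slope $L$ and height $4\varepsilon$. The tents occupy $\lfloor L/(16\varepsilon)\rfloor$ disjoint open intervals in $[0,1/2]$. A tent raises the optimum by $2\varepsilon$, so every $\varepsilon$-optimal threshold lies in its interval. Outside that interval the feedback law is unchanged.

For $\gamma\le1/2$, the base observation has density $\psi(y)=\sum_ia_i^2\phi(y-is)$. The alternative has density $(\psi+\psi_\beta)/2$, where $\psi_\beta(y)=\psi(y-\beta(\gamma))$. Bounding the KL divergence by the $\chi^2$ divergence and using Cauchy–Schwarz,
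$$\mathrm{KL}\Big(\psi\,\Big\|\,\frac{\psi+\psi_\beta}2\Big)\le\frac12\int\frac{(\psi-\psi_\beta)^2}{\psi+\psi_\beta}\le\int\big(\sqrt\psi-\sqrt{\psi_\beta}\big)^2\le16\varepsilon^2\int\big((\sqrt\psi)'\big)^2.$$

Consider the interval $[is,(i+1)s]$, where $0\le i\le r$, and put $t=\pi(y-is)/(2s)$. There
$$\psi=\frac1s\big(a_i^2\cos^2t+a_{i+1}^2\sin^2t\big).$$
Cauchy–Schwarz gives $(a_i+a_{i+1})\sin t\cos t\le\sqrt{s\psi}$. Hence
$$\big|(\sqrt\psi)'\big|=\frac{\pi}{2s^{3/2}}\cdot\frac{|a_{i+1}^2-a_i^2|\sin t\cos t}{\sqrt{s\psi}}\le\frac{\pi|a_{i+1}-a_i|}{2s^{3/2}}\le\frac{\pi^2}{\sqrt2\,((r+1)s)^{3/2}}.$$
The function $\sqrt\psi$ is continuous and vanishes outside $[0,(r+1)s]$. So the divergence is at most $8\pi^4\varepsilon^2/((r+1)s)^2$. Lemma 3.1 now gives
$$\Omega\Big(\frac L{\varepsilon^3}\min\{1,k^2\sigma^2\}\log\frac1\delta\Big).\qquad∎$$

*Proof of the upper bound.* Run the algorithm of Section 4.1 with accuracy $\varepsilon/3$ on $f=(b(\cdot,v)+\xi+1)/3$. Its correctness and its worst-case bound $O(\Lambda L/\varepsilon^3)$ are unchanged.

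For each of the $k$ values, the function $\zeta_v(x)=(b(x,v)+1)/3-Lx$ is nonincreasing and falls by at most $2L$ in total. For $x<y$, the functions $W_x$ and $W_y$ can differ only on
$$\bigcup_v\,[\zeta_v(y)-\sigma/3,\ \zeta_v(x)+\sigma/3].$$
Thus (1) gives
$$m\eta_j\le4Lk\tau+mk\sigma\tau.$$

There are two kinds of stages.

- If $k\sigma\tau\le\eta_j/2$, then $m\eta_j\le8Lk\tau$. As before, these stages cost $O(\Lambda Lk/\alpha^2)$ in total.
- Otherwise $1/\tau<2k\sigma J^2/\alpha$. Using $m\le2L/\alpha$ and summing a geometric series, these stages cost $O(\Lambda Lk^2\sigma^2J^4/\alpha^3)$.

Summing over the sweeps proves the bound. ∎

## 5 Online Learning

**Adversarial online threshold learning.** In the online model of [15], an adaptive adversary selects $g_t$ and $F_t$ in each round. The learner plays $\gamma_t$ and observes $f_t(\gamma_t)$, where $f_t=b_t(\cdot,v_t)$ is the realized reward curve. The regret is
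$$\mathrm{Reg}_T=\sup_\gamma\ \mathbb E\sum_{t=1}^T\big(f_t(\gamma)-f_t(\gamma_t)\big).$$

We allow any $L$-right-Lipschitz curves $f_t:[0,1]\to[0,1]$. To measure repetition, let the adversary keep a private list, to which it may add at most $k$ curves during the game. It chooses $f_t$ and any additions in round $t$ before seeing $\gamma_t$. Let $M$ be the number of rounds whose curve is not on the current list.

**Theorem 5.1.** For all $k\ge1$ and $T\ge2$, there is an algorithm with
$$\mathrm{Reg}_T\le O\big(\sqrt{kLT}\log(LT)\big)+\frac{3\,\mathbb E M}{k}.$$
For $k\ge3$ and adversaries with $M=0$, the minimax regret is
$$\tilde\Theta\big(\min\{\sqrt{kLT},\ L^{1/3}T^{2/3},\ T\}\big).$$
The lower bound holds with a fixed reward function and a fixed, known distribution.

The lower bound follows from Corollary 3.1 by online-to-batch conversion. For the upper bound, we again slice $f_t(x)-Lx$ into levels. At one level, the listed curves are described by only $k$ crossing points, so there are only $O(k\log(LT))$ bits to learn about them. The algorithm comes from the minimax theorem, and we make no claim about its running time. The proof is in Appendix B.

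## Appendix A. Basic Math

**DKW inequality [11].** The empirical CDF $\hat G$ of $n$ independent samples from $G$ satisfies
$$\Pr\big[\|\hat G-G\|_\infty>t\big]\le2e^{-2nt^2}.$$

**Weighted Hardy inequality [5].** For positive weights $\pi_i$ and real numbers $h_i$,
$$\sum_n\pi_n\Big(\frac{\sum_{i\le n}\pi_ih_i}{\sum_{i\le n}\pi_i}\Big)^2\le4\sum_n\pi_nh_n^2.$$

*Proof of Lemma 3.1.* We may assume that the expected number of queries on $I_0$ is finite. Let $N_i$ count the queries in $Q_i$, and let $E_i$ be the event that the output lies outside $Q_i$.

The sets $Q_i$ are disjoint, so $\Pr_0[E_i]\ge1/2$ for all but at most one index. Correctness gives $\Pr_i[E_i]\le\delta$. For each of these $n-1$ or more indices, the chain rule for the stopped transcript and data processing give
$$\rho\,\mathbb E_0N_i\ge\mathrm{kl}\big(\Pr\nolimits_0[E_i],\Pr\nolimits_i[E_i]\big)\ge\frac12\ln\frac1\delta-\ln2.$$
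Here $\mathrm{kl}$ is the divergence between Bernoulli laws. Summing over these indices proves the lemma. ∎

## Appendix B. Proof of Theorem 5.1

We begin with an inequality for a single level.

**Lemma B.1.** Let $\pi$ be nonnegative weights of total mass $P\le1$ on a finite ordered set $X$, and write $\|h\|^2=\sum_x\pi(x)h(x)^2$. Let $\bar W$ and $W^a$, for $a\in X$, take values in $[0,1]$, with each $W^a$ nonincreasing. Let $S$ be constant on each of at most $n$ intervals that partition $X$. Then, for $\mu\in(0,1)$,
$$\sum_a\pi(a)\big(W^a(a)-\bar W(a)\big)\le n\mu+\sqrt{n\ln\frac e\mu\,\sum_a\pi(a)\|W^a-\bar W\|^2}+3\sqrt P\,\|\bar W-S\|.$$

*Proof.* Remove the points of weight zero. Let $X_a$ consist of the points $x\le a$ in the same interval as $a$. Put $m_a=\pi(X_a)$, and let $\langle\cdot\rangle_a$ denote the $\pi$-average over $X_a$.

The points with $m_a<\mu$ form a prefix of each interval. They contribute at most $n\mu$.

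The other points satisfy $\sum\pi(a)/m_a\le n\ln(e/\mu)$. Indeed, in each interval the first term is at most $1$. Each later term is at most $\ln(m_a/m_{a'})$, where $a'$ precedes $a$, and these logarithms telescope.

Put $h=\bar W-S$. Since $W^a$ is nonincreasing and $S$ is constant on $X_a$,
$$W^a(a)-\bar W(a)\le\langle W^a-\bar W\rangle_a+\langle h\rangle_a-h(a).$$
The first term on the right is at most $\|W^a-\bar W\|/\sqrt{m_a}$. Summing it with weights $\pi(a)$ and applying Cauchy–Schwarz gives the square-root term. The other two terms sum to at most $\sqrt P\,(2\|h\|+\|h\|)$, by Cauchy–Schwarz and Hardy's inequality on each interval. ∎

*Proof of Theorem 5.1.*

**A finite game.** Round $L$ up to an integer. Assume $k\le T$, since otherwise the upper bound is trivial. Restrict thresholds to the grid $\Gamma$ of the $N=LT+1$ multiples of $1/(LT)$, and round rewards down to multiples of $1/T$. This costs at most $2$ in regret. Since $Lx$ is a multiple of $1/T$ on $\Gamma$, the rounded function $f_t(x)-Lx$ is still nonincreasing.

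A pure adversary strategy specifies a comparator $a^*\in\Gamma$ and a rule for choosing curves and list additions. Its payoff is
$$\sum_t\big(f_t(a^*)-f_t(\gamma_t)\big)-\frac{3M}k.$$
The game is finite. By the minimax theorem, it suffices to bound the expected payoff against each known prior over these strategies.

We use Thompson sampling: $\gamma_t$ is drawn from the posterior $\pi$ of $a^*$. Given the learner's history, $\gamma_t$ is independent of $a^*$, $f_t$ and the current list, taken jointly.

**Slicing into levels.** Let $z$ range over the multiples of $1/T$ in $(-L,1]$. There are at most $2LT$ of them. Define
$$Y_z(x)=\mathbf 1\{f_t(x)-Lx\ge z\},\qquad\Gamma_z=\{x\in\Gamma:\ 0<z+Lx\le1\}.$$
Each $x$ lies in exactly $T$ of the sets $\Gamma_z$. Moreover,
$$f_t(x)=\frac1T\sum_{z:\,x\in\Gamma_z}Y_z(x),\qquad\frac1T\sum_z\pi(\Gamma_z)=1.$$
Let $\chi_{t,z}$ be the set of functions $x\mapsto\mathbf 1\{f(x)-Lx\ge z\}$, as $f$ ranges over the current list. Each of these functions has at most one jump.

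**One round.** Condition on the history before round $t$, and fix $z$. On $\Gamma_z$, define
$$\bar W=\mathbb EY_z,\qquad W^a=\mathbb E[Y_z\mid a^*=a],\qquad V^\chi=\mathbb E[Y_z\mid\chi_{t,z}=\chi].$$
With norms taken over $\Gamma_z$, put
$$r_z=\sum_{a\in\Gamma_z}\pi(a)\big(W^a(a)-\bar W(a)\big),$$
$$A_z=\sum_{a\in\Gamma_z}\pi(a)\|W^a-\bar W\|^2,\qquad B_z=\mathbb E_\chi\|V^\chi-\bar W\|^2.$$
The expected regret of the round is $\frac1T\sum_zr_z$.

Let $q_t$ be the probability that $f_t$ is unlisted, and let $q^\chi$ be this probability given $\chi$. Split $V^\chi$ according to whether $f_t$ is listed.

- The listed part has at most $k$ jumps.
- The unlisted part is nonincreasing with values in $[0,q^\chi]$. So it is uniformly within $q^\chi/k$ of a function with at most $k$ jumps.

Hence some $S^\chi$ with at most $3k$ pieces satisfies
$$\|\bar W-S^\chi\|\le\|\bar W-V^\chi\|+\sqrt{\pi(\Gamma_z)}\,\frac{q^\chi}k.$$
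Apply Lemma B.1 with $\mu=1/(LT^2)$, and average over $\chi$. This gives
$$r_z\le3k\mu+\sqrt{3k\ln(e/\mu)A_z}+3\sqrt{\pi(\Gamma_z)B_z}+\frac{3\pi(\Gamma_z)q_t}k.$$
By Cauchy–Schwarz over $z$, the regret of the round is at most
$$6Lk\mu+\sqrt{6Lk\ln\frac e\mu\cdot\frac1T\sum_zA_z}+3\sqrt{\frac1T\sum_zB_z}+\frac{3q_t}k.\tag{2}$$

**Information.** Let $y_t=f_t(\gamma_t)$, and let $I_t$ denote mutual information given the history. The bit $Y_z(x)$ is a function of $f_t(x)$. So Pinsker's inequality and the independence of $\gamma_t$ give
$$\frac1T\sum_zA_z\le\frac12I_t(a^*;y_t\mid\gamma_t),\qquad B_z\le\frac12I_t(\chi_{t,z};y_t\mid\gamma_t).$$
By the chain rule,
$$\mathbb E\sum_tI_t(a^*;y_t\mid\gamma_t)\le\ln N.$$

The whole sequence $\chi_z=(\chi_{t,z})_{t\le T}$ is determined by at most $k$ pairs, each consisting of an addition time and a crossing position. Its entropy is therefore at most $k\ln N'$, where $N'=1+T(N+1)$. Since $\chi_{t,z}$ is a function of $\chi_z$, the chain rule also gives
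$$\mathbb E\sum_tI_t(\chi_{t,z};y_t\mid\gamma_t)\le\mathbb E\sum_tI_t(\chi_z;y_t\mid\gamma_t)\le k\ln N'.$$

Sum (2) over $t$, take expectations, and apply Cauchy–Schwarz. The total is at most
$$6+\sqrt{3LkT\ln(e/\mu)\ln N}+3\sqrt{LkT\ln N'}+\frac{3\,\mathbb EM}k.$$
This proves the first statement.

**The minimax rate.** Setting $M=0$ gives $\tilde O(\sqrt{kLT})$. For $T\ge L$, an empty list with parameter $\lceil(T/L)^{1/3}\rceil$ gives $\tilde O(L^{1/3}T^{2/3})$. The bound $T$ is trivial.

For the lower bound, take
$$\varepsilon=c'\min\big\{1,\sqrt{kL/T},(L/T)^{1/3}\big\},$$
where $c'$ is a small universal constant. By Corollary 3.1, some known $F$ with at most $k$ values has $\mathrm{QC}_{\{F\}}(\varepsilon,1/8)>T$.

Suppose that an algorithm had regret at most $\varepsilon T/8$ on $(F,g)$ for every $g\in\mathcal G_L$. By Markov's inequality, a uniformly chosen one of its $T$ thresholds would be $\varepsilon$-optimal with probability at least $7/8$. This contradicts the choice of $F$, so the regret exceeds $\varepsilon T/8$ for some $g$. ∎
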